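# Worst-case guarantees for fixed-target policies in the lost-sales model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodic review lost-sales model with constant lead time $L$, linear holding and penalty costs, and i.i.d. demand with finite mean, under the long-run average cost criterion. Three one-parameter policies size each order so that a forecast for its period of arrival meets a fixed target. The forecast is the expected inventory ($PIL$-policy), the fill rate ($FP_2$-policy), or the non-stockout probability ($FP_3$-policy). We prove that, with the best target, the $PIL$-policy costs at most $2-1/(L+1)$ times the optimum and the $FP_2$-policy at most $2.62$ times the optimum, for every such demand distribution and all cost parameters. The $FP_3$-policy has no constant guarantee: its worst-case ratio is of exact order $\sqrt{L+1}$, and an explicit, distribution-free target attains this order. For continuous demand whose mean residual life varies by at most a factor $\chi$, the best $FP_3$-policy is within a factor $3\chi$ of optimal for all lead times and costs.

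**Keywords:** lost-sales model, myopic policies, approximation guarantee, convex order

## 1. Introduction

The optimal policy for the lost-sales model with a positive lead time depends on every outstanding order, and exact computation is practical only for short lead times. Some of the best heuristics forecast the period in which the next order arrives and hold one feature of that forecast fixed. The $FP_3$-policy of van Donselaar et al. (1996) fixes the non-stockout probability. It includes the myopic policy of Morton (1971) and Zipkin (2008). The $PIL$-policy of van Jaarsveld and Arts (2024) fixes the expected inventory. De Kok and Meijer (2023) compare the two, mention the fill rate as a third possible target, and find the $FP_3$-policy best in 97% of their test cases. Their results raise two questions. Are such policies near-optimal for all parameters? And does it matter which target is held fixed?

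The existing guarantees for these policies are asymptotic. They build on the optimality of base stock policies for high penalty costs (Huh et al. 2009) and of constant orders for long lead times (Goldberg et al. 2016, Xin and Goldberg 2016). Van Jaarsveld and Arts (2024) and Moradi et al. (2025) prove results of this kind for the $PIL$-policy. Tong and Xu (2026) report a further long lead time result due to Yuan, Guan and Jiang.

Guarantees for all parameters are known for other policies. Levi et al. (2008) obtain a factor 2 for dual balancing, and Xin (2026) obtains $7/3$ for the two-parameter capped base stock policy. In related models, Hu (2026) obtains $\sqrt2$ for base stock under continuous review with Poisson demand, and a recent preprint announces $e/(e-1)$ for capped policies in dual sourcing (arXiv:2612.43377).

In this paper we bound the cost of all three policies relative to the optimum, for arbitrary i.i.d. demand with finite mean.

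- The best $PIL$-policy is within a factor $2-1/(L+1)$ of optimal (Theorem 2). This is below the factors 2 and $7/3$ above at every lead time, and it equals $3/2$ for $L=1$.
- The best $FP_2$-policy is within a factor $(3+\sqrt5)/2$ of optimal (Theorem 3).
- The $FP_3$-policy with target $p/(p+h\sqrt{L+1})$, where $p$ and $h$ are the penalty and holding costs, is within a factor $2\sqrt{L+1}-1$ of optimal (Theorem 4). For every $L\ge3$ there is an instance in which every target loses a factor $\sqrt{L+1}/13$ (Theorem 5).
- For continuous demand with mean residual life bounded away from zero and infinity, the best $FP_3$-policy has a guarantee that does not depend on $L$, $h$ or $p$ (Theorem 3).

To our knowledge these are the first constant-factor guarantees for such policies under general demand. The main step is a rule for turning away demand that passes through each block of $L+1$ periods twice, once forward and once backward in time. The rule limits how far lead time sales can exceed their forecast, and the $PIL$-policy sells at least as much as any rule with that property.

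Section 2 defines the model and the policies. Section 3 derives a lower bound on the optimal cost, and section 4 proves the guarantees. Section 5 explains how the targets are computed, and section 6 concludes.

## 2. Model

Demands $D_t$ are nonnegative and i.i.d. with mean $\mu\in(0,\infty)$. It is convenient to define them for all integers $t$. We put $n=L+1$ and index orders by their period of arrival. The order $q_t\ge0$ arrives at the start of period $t$ and is chosen knowing the demands up to period $t-n$. Independent randomization is allowed. The system starts empty, so $I_0=0$ and $q_t=0$ for $t<n$. Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $h,\ p>0$ | cost per unit on stock at the end of a period, and per unit lost |
| $d_t,\ W_k$ | $D_t-\mu$, and $d_1+\dots+d_k$ |
| $D(s,t]$ | $D_{s+1}+\dots+D_t$ |
| $I_t,\ \ell_t$ | stock at the end of period $t$, and demand lost in period $t$ |
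| $A_t,\ S_t$ | total arrivals and total sales in periods $1,\dots,t$ |
| $\mathcal F_t$ | information at the end of period $t$ |
| $\hat E_t,\ \hat P_t,\ \widehat{\mathrm{Cov}}_t$ | expectation, probability and covariance given $\mathcal F_{t-n}$ |

*Table 1. Notation*

The cost of a policy is
$$C=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E[hI_t+p\ell_t],$$
and $C^*$ is its infimum over all policies. With $V_t=S_{t-1}+D_t$ we have
$$S_t=\min(V_t,A_t),\qquad I_t=(A_t-V_t)^+,\qquad \ell_t=(V_t-A_t)^+ .$$
Iterating the first equation gives, for $t\ge n$,
$$V_t=\min\big\{A_{t-1}+D(t-1,t],\ \dots,\ A_{t-L}+D(t-L,t],\ S_{t-n}+D(t-n,t]\big\}.\tag{1}$$

For $t\ge n$ the three policies choose $A_t$ as follows.

- $PIL$ with target $U\ge0$: $A_t=\hat E_tS_{t-1}+U$. Equivalently, $\hat E_tI_{t-1}+q_t=U$.
- $FP_2$ with target $1-\beta/\mu\in(0,1)$: $A_t$ solves $\hat E_t(V_t-A_t)^+=\beta$.
- $FP_3$ with target $1-\alpha\in(0,1)$: $A_t$ is the smallest $x$ with $\hat P_t(V_t>x)\le\alpha$. For continuous demand this probability equals $\alpha$.

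Each class also contains, as target zero, the policy that never orders, which costs $p\mu$. We write $C^{PIL}$, $C^{FP_2}$ and $C^{FP_3}$ for the infimum of the cost in each class. The cost of the "best" policy in a class always means this infimum.

Lemma 1 shows that the policies are well defined. Attainability of the target was noted for $PIL$ by van Jaarsveld and Arts (2024), and for $FP_3$ by de Kok and Meijer (2023).

**Lemma 1.** *Under each of the three policies the orders are nonnegative, and the inventory position $A_t-S_{t-n}$ is bounded by a constant.*

*Proof.* By (1), $A_t=\Phi(A_{t-1},\dots,A_{t-L},S_{t-n})$ for a function $\Phi$ that does not depend on $t$. This function is nondecreasing in each argument, and $\Phi(0)\ge0$. Hence $A_n\ge0=A_{n-1}$. If $A$ is nondecreasing up to period $t$, then so is $S$. Every argument of $\Phi$ is then at least as large in period $t+1$ as in period $t$, so $A_{t+1}\ge A_t$. The second claim follows from $V_t\le S_{t-n}+D(t-n,t]$. ∎

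## 3. A lower bound for the optimal policy

The orders that arrive during $n$ consecutive periods cannot respond to the demand in those periods. Only lost sales can reduce the uncertainty that builds up in such a window. We obtain a lower bound by losing sales in the most effective way.

We write $X\le_{cx}Y$ if $EX=EY$ and $E(X-x)^+\le E(Y-x)^+$ for all $x$. This is equivalent to $Ef(X)\le Ef(Y)$ for all convex $f$ (Shaked and Shanthikumar 2007). It implies that every almost sure upper bound for $Y$ is also one for $X$.

Let $X$ be integrable and $\lambda>0$. There is a unique $y$ with $E(X-y)^+=\lambda$, and we define
$$T_\lambda X=\min(X,y)+\lambda .$$
This variable has the same mean as $X$, and its largest value is $y+\lambda$. Lemma 2 collects the standard facts that we need.

**Lemma 2.** *Let all variables be integrable.*

*(a) If $g$ is nondecreasing and 1-Lipschitz, then $g(X)-Eg(X)\le_{cx}X-EX$.*

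*(b) Suppose that $Y$ is $\mathcal G$-measurable, that $Y\le_{cx}Y'$, and that $X\le_{cx}X'$ conditionally on $\mathcal G$, where the law of $X'$ is fixed. Then $X+Y\le_{cx}X'+Y'$, with $X'$ and $Y'$ independent.*

*(c) If $X\le_{cx}Y$, then $T_\lambda X\le_{cx}T_\lambda Y$. If $Z\ge0$ and $EZ=\lambda$, then $T_\lambda X\le_{cx}X-Z+\lambda$.*

*Proof.* (a) Put $Y=g(X)-Eg(X)$ and $\Delta=X-EX-Y$. Then $(Y+\Delta-x)^+\ge(Y-x)^++\Delta1\{Y>x\}$. Both factors in the last term are nondecreasing functions of $X$, and $E\Delta=0$. That term therefore has nonnegative mean.

(b) We have $E(X+Y-x)^+\le Ef(Y)\le Ef(Y')$ for the convex function $f(y)=E(X'+y-x)^+$.

(c) The definition gives
$$E(T_\lambda X-x)^+=\big(E(X+\lambda-x)^+-\lambda\big)^+ .\tag{2}$$
This proves the first claim. The second follows from (2) and $(X-Z+\lambda-x)^+\ge(X+\lambda-x)^+-Z$. ∎

For fixed $\lambda>0$ define the *forward recursion*
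$$X_0=0,\qquad X_k=T_\lambda(X_{k-1}+d_k),\qquad k=1,\dots,n,\tag{3}$$
and let $c_k=c_k(\lambda)$ be the largest value of $X_k$. The amount removed in step $k$ is
$$u_k=X_{k-1}+d_k+\lambda-X_k .$$
It is nonnegative, has mean $\lambda$, and is positive only if $X_k=c_k$. Each $X_k$ is bounded, because $d_k\ge-\mu$. It is also nondecreasing and 1-Lipschitz in each of $D_1,\dots,D_k$.

Lemma 3 states that no other way of removing $\lambda$ per period on average achieves a smaller maximum.

**Lemma 3.** *Let $Z_k\ge0$ be a function of $D_1,\dots,D_k$ with mean $\lambda$, for $k=1,\dots,n$. If $\sum_{k=1}^n(d_k-Z_k+\lambda)\le m$ almost surely, then $m\ge c_n$. Moreover, $0=c_0\le c_1\le\dots\le c_n$, and $c_n(\lambda)$ is convex in $\lambda$.*

*Proof.* Let $Y_k=\sum_{j\le k}(d_j-Z_j+\lambda)$. If $X_{k-1}\le_{cx}Y_{k-1}$, then Lemma 2(b) and (c) give
$$X_k\le_{cx}T_\lambda(Y_{k-1}+d_k)\le_{cx}Y_k .$$
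Hence $X_n\le_{cx}Y_n$ and $c_n\le m$. The same monotonicity, started from $X_0\le_{cx}X_1$, gives $X_{k-1}\le_{cx}X_k$ and so $c_{k-1}\le c_k$. For convexity, take as $Z_k$ a convex combination of the variables $u_k$ for two values of $\lambda$. ∎

We denote the newsvendor cost for $k$ periods of demand and shortage cost $b$ by
$$B_k(b)=\inf_xE\big[h(x-W_k)^++b(W_k-x)^+\big]=\inf_x\big\{hx+(h+b)E(W_k-x)^+\big\}.$$

**Theorem 1 (Lower bound).** *Suppose that under some policy, along a sequence of horizons $T$, the averages of $EI_t$ and $E\ell_t$ over $t\le T$ converge to $m<\infty$ and $\lambda_0$. Then $m\ge c_n(\lambda)$ for every positive $\lambda\ge\lambda_0$. Consequently,*
$$C^*\ \ge\ \underline C:=\inf_{\lambda>0}\{hc_n(\lambda)+p\lambda\}\ \ge\ B_k(p/k),\qquad k=1,\dots,n .\tag{4}$$

*Proof.* For $s\ge0$,
$$0\le I_{s+n}=(A_{s+n}-S_s)-\sum_{k=1}^n(D_{s+k}-\ell_{s+k}).$$
The first term on the right is $\mathcal F_s$-measurable. The loss $\ell_{s+k}$ is determined by $\mathcal F_s$ and $D_{s+1},\dots,D_{s+k}$. Its conditional expectation given $D_{s+1},\dots,D_{s+n}$ therefore has the form $f_{s,k}(D_{s+1},\dots,D_{s+k})\ge0$. Taking this conditional expectation in the display and relabelling the demands, we find
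$$\sum_{k=1}^n\big(d_k-f_{s,k}(D_1,\dots,D_k)+E\ell_{s+k}\big)\le EI_{s+n}\quad\text{a.s.}$$

Average over $s=0,\dots,T-n$. Let $\bar f_k$ be the averaged functions and $\bar\lambda_k$ their means. Since $0\le E\ell_t\le\mu$, each $\bar\lambda_k$ tends to $\lambda_0$. For $\lambda>\lambda_0$ and large $T$, Lemma 3 applies to $Z_k=\bar f_k+\lambda-\bar\lambda_k$. In the limit it gives $m\ge c_n(\lambda)$. The case $\lambda=\lambda_0>0$ follows because the convex function $c_n$ is continuous.

Every policy with finite cost has such a sequence of horizons, and its cost is at least $hm+p\lambda_0$. Letting $\lambda\downarrow\lambda_0$ gives $C^*\ge\underline C$.

Finally, put $x=c_k-k\lambda$. The inequality $X_k\le c_k$ reads $W_k-x\le u_1+\dots+u_k$, so $E(W_k-x)^+\le k\lambda$. Hence $B_k(p/k)\le hc_k+p\lambda\le hc_n+p\lambda$. ∎

The averaging argument goes back to Xin and Goldberg (2016). Tong and Xu (2026) combine it with the truncation in Lemma 2(c) in a Brownian limit, and Theorem 1 is a discrete-time version of their bound for general demand. The inequality $C^*\ge B_n(p/n)$ is due to Janakiraman et al. (2007).

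## 4. Guarantees for the myopic policies

### 4.1. Projected inventory level policy

We compare the $PIL$-policy with artificial rules that turn away demand. Such a rule need not correspond to any ordering policy, and it may turn away more than the demand of a period.

Call a sequence $(\ell'_t)_{t\in\mathbb Z}$ an *$(m',\lambda')$-rule* if each $\ell'_t$ is nonnegative and $\mathcal F_t$-measurable and, almost surely,
$$\hat E_t\ell'_t=\lambda',\qquad \Gamma_t-\hat E_t\Gamma_t\le m',\qquad\text{where }\ \Gamma_t=\sum_{s=t-L}^t(D_s-\ell'_s).\tag{5}$$
Thus sales over $n$ periods never exceed their forecast by more than $m'$. Lemma 4 shows that the $PIL$-policy does at least as well as every such rule.

**Lemma 4.** *If an $(m',\lambda')$-rule exists, then the $PIL$-policy with $U=(m'+\mu-\lambda')^+$ has long-run average stock at most $m'$ and long-run average lost sales at most $\lambda'$.*

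*Proof.* Note that $m'\ge0$. If $U=0$, nothing is ordered and $\lambda'\ge\mu$, so the claim holds.

Otherwise put
$$S'_t=\sum_{s=0}^t(D_s-\ell'_s)-m'-\hat E_L\Gamma_L .$$
By (5), $S'_L\le0=S_L$. For $t\ge n$, (5) also gives $S'_t\le\hat E_tS'_t+m'=\hat E_tS'_{t-1}+U$. Since $\ell'_t\ge0$,
$$S'_t\le\min\{S'_{t-1}+D_t,\ \hat E_tS'_{t-1}+U\}.$$
The sales $S_t$ of the $PIL$-policy satisfy this relation with equality, and its right side is monotone in $S'_{t-1}$. By induction $S_t\ge S'_t$ for all $t\ge L$. Hence $ES_T\ge T(\mu-\lambda')-O(1)$.

Expected lost sales up to period $T$ equal $T\mu-ES_T\le T\lambda'+O(1)$. For $t\ge n$ we have $EI_t=U-E(S_t-S_{t-1})$. Therefore
$$\sum_{t\le T}EI_t\le TU-ES_T\le Tm'+O(1).\qquad∎$$

To construct a rule, we divide time into blocks of $n$ periods. A window of $n$ periods consists of the end of one block and the beginning of the next. The forward recursion controls the beginning. The end is harder, because the forecast is made after part of that block has been observed.

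Lemma 5 shows that one further pass, backward through the block, controls all these forecasts at once. Let $\mathcal G_k$ be the information in $D_1,\dots,D_k$.

**Lemma 5.** *There is a function $w\ge0$ of $D_1,\dots,D_n$ with $Ew=L\lambda$ such that $Y=X_n-w+L\lambda$ satisfies*
$$Y-E[Y\mid\mathcal G_k]\le c_{n-k},\qquad k=0,\dots,n .\tag{6}$$

*Proof.* Put $Y_0=X_n$ and $M_k=E[X_n\mid\mathcal G_k]$. For $i=1,\dots,L$, apply $T_\lambda$ to $Y_{i-1}$ conditionally on $\mathcal G_{n-i}$. That is, let
$$Y_i=\min(Y_{i-1},\theta_i)+\lambda,\qquad\text{where }E[(Y_{i-1}-\theta_i)^+\mid\mathcal G_{n-i}]=\lambda$$
and $\theta_i$ is $\mathcal G_{n-i}$-measurable. Then $E[Y_i\mid\mathcal G_{n-i}]=M_{n-i}$. Take $w=\sum_{i=1}^L(Y_{i-1}-\theta_i)^+$, so that $Ew=L\lambda$ and $Y=Y_L$.

We claim that, for $i=0,\dots,L$,
$$Y_i-M_{n-i}\le_{cx}X_i\quad\text{conditionally on }\mathcal G_{n-i},\tag{7}$$
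where the right side has the unconditional law of $X_i$. For $i=0$ both sides vanish. For $i\ge1$ write
$$Y_{i-1}-M_{n-i}=(Y_{i-1}-M_{n-i+1})+(M_{n-i+1}-M_{n-i}).$$
Given $\mathcal G_{n-i+1}$, the first term is dominated by $X_{i-1}$, by the induction hypothesis. Given $\mathcal G_{n-i}$, the second term is a centered, nondecreasing, 1-Lipschitz function of $D_{n-i+1}$. By Lemma 2(a) it is dominated by $d_{n-i+1}$, which has the same law as $d_i$. By Lemma 2(b) the sum is dominated by $X_{i-1}+d_i$, conditionally on $\mathcal G_{n-i}$. Applying $T_\lambda$ to both sides and using Lemma 2(c) proves (7).

The later thresholds $\theta_{i+1},\dots,\theta_L$ are $\mathcal G_{n-i}$-measurable. Given $\mathcal G_{n-i}$, the variable $Y$ is therefore a nondecreasing 1-Lipschitz function of $Y_i$. Lemma 2(a) and (7) give $Y-E[Y\mid\mathcal G_{n-i}]\le c_i$. This is (6) for $k=1,\dots,n$.

For $k=0$, note that $EY=0$ and $Y_0\le c_n$. If $Y_{i-1}\le c_n$, then the definition of $\theta_i$ gives $\lambda\le c_n-\theta_i$, and so $Y_i\le c_n$. Hence $Y\le c_n$. ∎

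**Theorem 2 (Guarantee for the $PIL$-policy).** *For $\lambda>0$ let*
$$m'=\frac1n\Big(c_n+2\sum_{k=1}^{L}c_k\Big),\qquad\lambda'=\Big(2-\frac1n\Big)\lambda,\qquad U=(m'+\mu-\lambda')^+ .$$
*The $PIL$-policy with target $U$ has long-run average stock at most $m'\le(2-1/n)c_n$ and long-run average lost sales at most $\lambda'$. In particular,*
$$C^{PIL}\le\Big(2-\frac1{L+1}\Big)\underline C\le\Big(2-\frac1{L+1}\Big)C^* .$$

*Proof.* Partition the integers into blocks of $n$ consecutive periods. In each block, construct $u_1,\dots,u_n$ and $w$ from the demands of that block. Turn away $u_k$ in its $k$th period, and in addition $w$ in its last period. These amounts are nonnegative and adapted.

Let $t$ be the $k$th period of a block. The amount turned away in period $t$ is independent of $\mathcal F_{t-n}$. Its mean is $\lambda$ if $k<n$ and $n\lambda$ if $k=n$.

Up to additive constants, sales in the first $k<n$ periods of a block equal $X_k$, and sales in a whole block equal $Y$. If $k=n$, then $\Gamma_t-\hat E_t\Gamma_t=Y\le c_n$. If $k<n$, then $\mathcal F_{t-n}$ includes exactly the first $k$ periods of the previous block. Marking that block with a minus sign and using (6),
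$$\Gamma_t-\hat E_t\Gamma_t=\big(Y^--E[Y^-\mid\mathcal G^-_k]\big)+X_k\le c_{n-k}+c_k .$$

There are $n$ such partitions. Average the amounts turned away over all of them. Each period occupies each position $k$ in exactly one partition, and the expressions in (5) are affine in $\ell'$. The average is thus a rule with
$$\lambda'=\frac{L\lambda+n\lambda}{n},\qquad m'=\frac1n\sum_{k=1}^n(c_{n-k}+c_k).$$
Lemma 4 and $c_k\le c_n$ give the first claim. The second follows by taking the infimum over $\lambda$ and using (4). ∎

Theorems 1 and 2 also give a statement that does not involve costs. If any policy has average stock $m$ and average lost sales $\lambda>0$, then a single $PIL$-policy is within the factor $2-1/(L+1)$ on both measures.

### 4.2. Fixed fill rate policy

The proof of Lemma 4 uses that the target $U$ determines the stock once sales are known. A fill rate target determines the lost sales instead, and we must bound the stock. Lemma 6 does so for every policy whose projected lost sales stay in a band.

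**Lemma 6.** *Consider a policy with bounded inventory position and $\beta\le\hat E_t\ell_t\le\chi\beta$ for all $t\ge n$. For every $\lambda\in(0,\beta)$, its long-run average stock is at most*
$$c_n(\lambda)\,\frac{2\chi\beta-\lambda}{\beta-\lambda}.$$

*Proof.* Use the blocks $\{1,\dots,n\},\{n+1,\dots,2n\},\dots$ and the forward recursion only. Let $\ell'_t=u_k$ if $t$ is the $k$th period of its block, and put
$$S'_t=\sum_{s=1}^t(D_s-\ell'_s),\qquad\Delta_t=S_t-S'_t .$$
Each $\Delta_t$ is bounded, $\Delta_0=0$, and $\Delta_t-\Delta_{t-1}=\ell'_t-\ell_t$.

We first show that
$$\sum_{t=1}^TE\,\widehat{\mathrm{Cov}}_t(\Delta_t,\Delta_t-\Delta_{t-1})\ge0.\tag{8}$$
Put $x_{j,t}=E[\Delta_t\mid\mathcal F_j]-E[\Delta_t\mid\mathcal F_{j-1}]$. By orthogonality of martingale differences, the left side of (8) equals
$$\sum_j\ \sum_{t=\max(j,1)}^{\min(j+L,T)}E\big[x_{j,t}(x_{j,t}-x_{j,t-1})\big].$$
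We have $x(x-y)\ge(x^2-y^2)/2$, and $x_{j,t-1}=0$ in the first term of each inner sum. The inner sums are therefore nonnegative, which proves (8).

Next let $t$ be the $k$th period of its block. Put $R_t=c_k-X_k\ge0$. Put $R^-_t=c_n-X^-_n\ge0$, where $X_n^-$ belongs to the previous block, and $R_t^-=0$ in the first block. Up to $\mathcal F_{t-n}$-measurable terms, $S_t$ equals $-I_t$ and $S'_t$ equals $-R_t-R^-_t$. The covariance in (8) is thus
$$\widehat{\mathrm{Cov}}_t(I_t-R_t-R^-_t,\ \ell_t-\ell'_t).$$

Write $a_t=\hat E_tI_t$ and $b_t=\hat E_t\ell_t$. We have $I_t\ell_t=0$ and $R_t\ell'_t=0$. The pair $(R_t,\ell'_t)$ is independent of everything before its block. All five variables are nonnegative. Hence
$$\begin{aligned}
\widehat{\mathrm{Cov}}_t(I_t,\ell_t)&=-a_tb_t, & \widehat{\mathrm{Cov}}_t(R_t+R_t^-,\ell'_t)&=-c_k\lambda,\\
-\widehat{\mathrm{Cov}}_t(I_t,\ell'_t)&\le a_t\lambda, & -\widehat{\mathrm{Cov}}_t(R_t+R_t^-,\ell_t)&\le(c_k+\hat E_tR^-_t)\,b_t .
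\end{aligned}$$
For $t\ge n$ the sum of these four terms is at most
$$-a_t(\beta-\lambda)+c_n(\chi\beta-\lambda)+\chi\beta\,\hat E_tR^-_t .$$
Since $Ea_t=EI_t$ and $ER^-_t\le c_n$, inequality (8) yields
$$(\beta-\lambda)\sum_{t\le T}EI_t\le Tc_n(2\chi\beta-\lambda)+O(1).\qquad∎$$

The lemma also applies to the $FP_3$-policy when stockouts have comparable expected sizes. Let $e(x)=E[D_1-x\mid D_1>x]$ be the mean residual life of demand, defined for $x\ge0$ with $P(D_1>x)>0$.

**Theorem 3 (Guarantees for service targets).** *Let $\kappa(\chi)=\big(3\chi+\sqrt{9\chi^2-4\chi}\big)/2$, which is less than $3\chi$.*

*(a) For every demand distribution, $C^{FP_2}\le\kappa(1)\,\underline C\le\frac{3+\sqrt5}{2}\,C^*$.*

*(b) If demand is continuous and $e_0\le e(x)\le\chi e_0$ for some $e_0>0$ and all such $x$, then $C^{FP_3}\le\kappa(\chi)\,\underline C\le3\chi\,C^*$.*

*Proof.* In (a) take $\chi=1$. Write $\kappa=\kappa(\chi)$, fix $\lambda>0$, and put $\beta=\kappa\lambda/\chi>\lambda$. Since $\kappa^2-3\chi\kappa+\chi=0$, the bound in Lemma 6 equals $\kappa c_n$. A policy that satisfies the hypothesis of that lemma loses at most $\chi\beta=\kappa\lambda$ per period on average. It therefore costs at most $\kappa(hc_n+p\lambda)$.

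If $\kappa\lambda\ge\mu$, never ordering meets the same cost bound. So assume $\chi\beta=\kappa\lambda<\mu$.

For (a), the $FP_2$-policy with this $\beta$ satisfies the hypothesis, by Lemma 1.

For (b), take $\alpha=\beta/e_0$. This is less than one because $\mu=e(0)\le\chi e_0$. If the stock at the start of period $t$ is $x$, the expected loss is $e(x)P(D_1>x)$. Under the $FP_3$-policy $\hat P_t(\ell_t>0)=\alpha$, so $\alpha e_0\le\hat E_t\ell_t\le\chi\alpha e_0$. With Lemma 1, the hypothesis again holds.

Taking the infimum over $\lambda$ completes the proof. ∎

Part (b) covers all four distribution families that de Kok and Meijer (2023) fit to the demand moments. For a mixture of Erlang distributions with a common rate and at most $k$ phases, one can take $\chi=k$. For a hyperexponential distribution one can take the ratio of the largest rate to the smallest. For a shifted exponential distribution one can take the mean divided by the standard deviation.

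### 4.3. Fixed non-stockout probability policy

For general demand, the $FP_3$-policy may treat very small and very large stockouts alike. We first show that a suitable target limits the damage.

**Theorem 4 (Square-root target).** *For every demand distribution, the $FP_3$-policy with target*
$$1-\alpha=\frac{p}{p+h\sqrt{L+1}}$$
*costs at most $\big(2\sqrt{L+1}-1\big)\,C^*$.*

*Proof.* Put $b=p/\sqrt n$, so that $\alpha=h/(h+b)$, and let $t\ge n$.

By (1), $V_t$ is nondecreasing and 1-Lipschitz in each of the last $n$ demands. Apply Lemma 2(a) to its $n$ martingale differences, and add them using Lemma 2(b). This gives $V_t-\hat E_tV_t\le_{cx}W_n$, conditionally on $\mathcal F_{t-n}$. The quantile $A_t$ minimizes $\hat E_t[h(x-V_t)^++b(V_t-x)^+]$ over $x$. With (4) we obtain
$$hEI_t+bE\ell_t\le B_n(b)\le\sqrt n\,B_n(p/n)\le\sqrt n\,C^* .\tag{9}$$

Next we bound the lost sales separately. Let $y_t=1$ if $V_t>A_t$ and $y_t=0$ if $V_t<A_t$. On $\{V_t=A_t\}$ choose $y_t\in[0,1]$ so that $\hat E_ty_t=\alpha$. Then
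$$\ell_t=y_t(D_t-I_{t-1}-q_t)\le y_td_t+y_t(\mu-q_t).$$
For every $x$ we have $E[y_td_t]\le\alpha x+E(d_t-x)^+$, so $E[y_td_t]\le\alpha B_1(b)/h$. Since $q_t$ is $\mathcal F_{t-n}$-measurable, $E[y_t(\mu-q_t)]=\alpha(\mu-Eq_t)$. The inventory balance gives
$$\sum_{t=n}^T(\mu-Eq_t)=\sum_{t=n}^TE\ell_t-EI_T\le\sum_{t=n}^TE\ell_t .$$
Summing over $t$ and using $(1-\alpha)h/\alpha=b$, we find
$$b\sum_{t=n}^TE\ell_t\le TB_1(b)\le TB_1(p)\le TC^* .\tag{10}$$

Because $p=b+(\sqrt n-1)b$, inequalities (9) and (10) bound the cost by $\sqrt n\,C^*+(\sqrt n-1)C^*$. ∎

The order $\sqrt{L+1}$ cannot be improved by any choice of target. In the following example demand is almost constant, apart from rare jumps. With a low target, the policy does not replace the stock that upward jumps remove. With a high target, it does not cut its orders after a downward jump, because that would make small stockouts too likely.

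**Theorem 5 (No constant guarantee for the $FP_3$-policy).** *For every $L\ge3$ there are costs $h,p$ and a bounded demand distribution with a density such that*
$$C^{FP_3}\ \ge\ \frac{\sqrt{L+1}}{13}\,C^{PIL}\ \ge\ \frac{\sqrt{L+1}}{13}\,C^*>0 .$$

*Proof.* Let $H=\sqrt n\ge2$ and let $\epsilon>0$ be small. Take $h=1$, $p=H/(9\epsilon)$ and $D_t=H+J_t+\xi_t$. Here $\xi_t$ is uniform on $[0,\epsilon^2]$ and independent of $J_t$, and
$$P(J_t=1)=2\epsilon,\qquad P(J_t=H)=4\epsilon/n,\qquad P(J_t=-H)=\epsilon/H,$$
with $J_t=0$ otherwise. Then $J_t$ is determined by $D_t$, and
$$P(J_t>0)\le3\epsilon,\qquad EJ_t=\epsilon+4\epsilon/H,\qquad EJ_t^+\le4\epsilon .$$
By (4), $C^*\ge B_1(p)>0$. All limits below are for $\epsilon\to0$ with $n$ fixed.

*The $PIL$-policy.* Let $\ell'_t=H$ if $J_t=H$. Let $\ell'_t=1$ if $J_t=1$ and one of the previous $L$ periods had a positive jump. Otherwise let $\ell'_t=0$. Then $\ell'_t$ is independent of $\mathcal F_{t-n}$ and has mean at most $4\epsilon/H+6L\epsilon^2$.

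In $n$ consecutive periods at most one positive jump is served, and it has size one. So $\Gamma_t\le n(H+\epsilon^2)+1$, while $\hat E_t\Gamma_t\ge n(H-\epsilon)$. Lemma 4 gives
$$C^{PIL}\le1+n\epsilon+n\epsilon^2+p\,(4\epsilon/H+6L\epsilon^2)\ \longrightarrow\ 13/9 .\tag{11}$$

*The $FP_3$-policy with $\alpha\ge3\epsilon$.* We have $V_t\le A_{t-1}+D_t$ and $P(D_t>H+\epsilon^2)\le\alpha$. Hence no order exceeds $H+\epsilon^2$. The same is true of the policy that never orders. Average lost sales are then at least $EJ_t-\epsilon^2$, and the cost is at least
$$p\,(\epsilon+4\epsilon/H-\epsilon^2)\ \longrightarrow\ (H+4)/9 .\tag{12}$$

*The $FP_3$-policy with $\alpha<3\epsilon$.* Put $\tilde A_t=A_t-Ht$ and $\tilde S_t=S_t-Ht$. Consider the event that the periods in $(t-n,t]$ contain exactly one nonzero jump and that it equals $H$. Its probability is at least $4\epsilon(1-4\epsilon)^L$, which exceeds $3\epsilon$ for small $\epsilon$. Evaluating (1) on this event shows that
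$$\tilde A_t\ge\min\{\tilde A_{t-1},\dots,\tilde A_{t-L},\ \tilde S_{t-n}+H\},\qquad t\ge n.\tag{13}$$

Suppose that $n\le s\le t$, and that $s$ is the only period in $(s-n,t]$ with a negative jump. Let $x=\min_{s-n\le j<s}\tilde S_j$. We claim that
$$\tilde A_j\ge x\quad\text{and}\quad\tilde S_j\ge x-H\qquad\text{for }s-n\le j\le t .$$
For $j<s$ this holds because $\tilde A_j\ge\tilde S_j\ge x$. For $j\ge s$ it follows by induction, from (13) and
$$\tilde S_j=\min(\tilde S_{j-1}+J_j+\xi_j,\ \tilde A_j).$$
Here we use $\tilde S_{s-1}\ge x$ when $j=s$, and $J_j\ge0$ when $j>s$.

The last recursion also gives $\tilde S_t\le x-H+\sum_{j\in(s-n,t]}(J_j^++\xi_j)$. Therefore
$$I_t=\tilde A_t-\tilde S_t\ge H-\sum_{j\in(s-n,t]}(J_j^++\xi_j).$$

For fixed $t$, the events just considered are disjoint for different values of $g=t-s$. Their probabilities are $(\epsilon/H)(1-\epsilon/H)^{g+L}$. For all large $t$ it follows that
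$$EI_t\ge\sum_{g=0}^{\lfloor H/(4\epsilon)\rfloor}\frac\epsilon H\Big(1-\frac\epsilon H\Big)^{g+L}\Big[H-(g+n)\Big(\frac{4\epsilon}{1-\epsilon/H}+\epsilon^2\Big)\Big].$$
The right side does not depend on $t$ or $\alpha$. It is a Riemann sum that converges to
$$H\int_0^{1/4}e^{-z}(1-4z)\,dz\ \ge\ H\int_0^{1/4}(1-z)(1-4z)\,dz=\frac{11H}{96}.\tag{14}$$

The limits in (12) and (14) both strictly exceed $H/9$. Comparing with (11) gives $C^{FP_3}\ge(H/13)\,C^{PIL}$ for small $\epsilon$. ∎

## 5. Computational considerations

The targets in Theorems 2 and 3 can be found without simulating the inventory system. By (2), the functions $\varphi_k(x)=E(X_k-x)^+$ satisfy
$$\varphi_0(x)=(-x)^+,\qquad\varphi_k(x)=\big(E\,\varphi_{k-1}(x-\lambda-d_k)-\lambda\big)^+ ,$$
and $c_k$ is the smallest zero of $\varphi_k$. One value of $\lambda$ thus requires $L+1$ one-dimensional convolutions.

By Lemma 3, $hc_n(\lambda)+p\lambda$ is convex, so $\underline C$ can be approximated by a line search. If the chosen $\lambda$ attains $\underline C$ up to a factor $1+\eta$, the targets constructed from it satisfy the stated guarantees up to the same factor. The target in Theorem 4 requires only $h$, $p$ and $L$.

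Since $\underline C\le C^*\le(2-1/(L+1))\,\underline C$, the same recursion determines the optimal cost within a factor smaller than two.

## 6. Conclusions

For i.i.d. demand with finite mean, holding the projected inventory or the projected fill rate at a suitable fixed level keeps the average cost within a constant factor of the optimum. This holds for every lead time and all cost parameters. Holding the non-stockout probability fixed can lose a factor of order $\sqrt{L+1}$, and with the right target it loses no more.

The example in Theorem 5 uses rare jumps of very different sizes and a very high penalty cost. It does not conflict with the experiments of de Kok and Meijer (2023), whose fitted distributions fall under Theorem 3(b). It shows that the good performance of the $FP_3$-policy depends on the shape of the demand distribution.

We do not claim that the constants are sharp, and the gaps observed in published experiments are much smaller. We leave open whether the $PIL$-policy has a guarantee bounded away from 2 uniformly in $L$. We also leave open whether one constant covers the $FP_3$-policy for all log-concave demand distributions. Finally, Lemma 5 relies on demands being identically distributed, so seasonal demand would require a different argument.
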